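# Score Scaling Beyond Gaussian Sources: A Sharp Logarithmic Law for Training-Free Diffusion Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the score in the probability flow ODE by $2-\rho$ turns one diffusion model into a family of decoders for the rate-distortion-perception (RDP) tradeoff. The scaled trajectories leave the marginals of the diffusion, and existing optimality results for them assume a Gaussian source. We determine the worst-case performance of these decoders on general sources. Consider any source on $\mathbb R^d$ with a finite second moment, observed in Gaussian noise of variance $\sigma^2$, with minimum mean squared error $m$. For every $\rho\in[0,1)$, the distortion is at most $100\,m\ln(3\max\{d,d\sigma^2/m\})$. Over sources with $m\ge\sigma^2$, the worst-case ratio to the optimal distortion-perception tradeoff is exactly $\big(\frac{2-\rho}{4}+o(1)\big)\ln d$. For $1<\rho<2$, the loss can instead be linear in $d$. The main tool is an optimal transport inequality showing that the expected posterior variance along the scaled flow never exceeds $m$.

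## I. Introduction

A perceptual codec is judged by its rate, by its reconstruction error, and by how closely its outputs follow the source distribution. For squared error and the Wasserstein-2 distance, the benchmark is the information RDP function [2]

$$R(D,P)=\inf\big\{I(X;\hat X):\ \mathbb E|X-\hat X|^2\le D,\ W_2^2(p_X,p_{\hat X})\le P\big\}.$$

The DiffC scheme [3] transmits a Gaussian-perturbed copy of the source by reverse channel coding (RCC) and decodes it with the probability flow ODE (PF-ODE) of a diffusion model [4]. Wang, Bi and Zhang [1] multiply the score in this ODE by $2-\rho$, where $\rho\in[0,1]$. They prove that the scheme attains $R(D,P)$ for scalar Gaussian sources. With a separate $\rho$ in each eigendirection, it also attains the optimal distortion-perception (DP) tradeoff for Gaussian vectors. Their image experiments use a single $\rho$, and they identify the Gaussian assumption as a limitation of the theory.

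Removing this assumption meets a basic obstacle. For $\rho\ne1$, the decoder evaluates the denoiser at atypical points. Even for a point mass, the relative entropy between the scaled trajectory and the diffusion marginal is proportional to $d$. A small Bayes error therefore gives no direct control over what the denoiser does along the trajectory.

In this work, we obtain such control for every source and find the exact worst-case loss. The contributions are the following.

- We show that for $\rho\in[0,1)$ the expected posterior variance along the scaled flow never exceeds the minimum mean squared error (MMSE). The motion of the denoiser satisfies an energy bound that is free of the dimension.
- We deduce that the decoder is within a logarithmic factor of the MMSE. No density, smoothness, log-concavity or bounded support is required.
- We prove that the worst-case factor is $\big(\frac{2-\rho}{4}+o(1)\big)\ln d$. It is largest at $\rho=0$, the setting that minimizes distortion for Gaussian sources. Scaling in the opposite direction can cost a factor of order $d$.

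**Notations:** We write $|\cdot|$ for the Euclidean norm. For random vectors, $\langle U,V\rangle=\mathbb E[U\cdot V]$ and $\|U\|^2=\langle U,U\rangle$. Differential entropy, relative entropy and mutual information are $h$, $\mathrm{KL}$ and $I$, in nats unless stated otherwise. The source $X\sim p$ is a nonconstant random vector in $\mathbb R^d$ with $\|X\|<\infty$, and $N\sim\mathcal N(0,\mathbf I)$ is independent of $X$.

## II. Background

### A. The Score-Scaled Probability Flow ODE

The decoder of [1] runs

$$dZ_\tau=\Big[-\tfrac12\beta(\tau)Z_\tau-\tfrac12(2-\rho)\beta(\tau)\nabla\ln p_{Z_\tau}(Z_\tau)\Big]d\tau$$

backward from a noisy observation. Dividing the state by its signal coefficient turns the observation into $Y=X+\sigma N$. Rescaling then gives $\sigma=1$, which we assume in all lemmas and appendices.

We use the signal-to-noise ratio $t\ge1$ as time. Let $p_t$ be the density of $X+N/\sqrt t$, and define

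$$\psi_t(x)=-\ln\int e^{-t|x-a|^2/2}\,p(da),\qquad \pi_{t,x}(da)=e^{\psi_t(x)-t|x-a|^2/2}\,p(da).$$

Thus $p_t=(t/2\pi)^{d/2}e^{-\psi_t}$, and $\pi_{t,x}$ is the posterior of $X$ given $X+N/\sqrt t=x$. The Gibbs variational principle states that every probability measure $\kappa$ satisfies

$$\psi_t(x)\le \mathrm{KL}(\kappa\|p)+\frac t2\int|x-a|^2\kappa(da),\tag{1}$$

with equality for $\kappa=\pi_{t,x}$. By Tweedie's formula, the decoder becomes

$$\frac{dx_t}{dt}=\frac{\gamma}{2t}(\mu_t-x_t),\qquad x_1=Y,\qquad \gamma:=2-\rho,\tag{2}$$

where $\mu_t$ is the mean of $\pi_t:=\pi_{t,x_t}$. Its output, distortion and perception are

$$\hat X^\rho=\lim_{t\to\infty}x_t,\qquad D_\rho=\|X-\hat X^\rho\|^2,\qquad P_\rho=W_2^2(p,p_{\hat X^\rho})\le D_\rho.$$

### B. The Distortion-Perception Function

Let $m=\|X-\mathbb E[X|Y]\|^2$. The DP function $D(P)$ is the least distortion of a possibly randomized estimator based on $Y$ whose perception is at most $P$ [5]. Clearly $D(P)\ge m$. The posterior mean has perception at most $m$, so $D(P)=m$ whenever $P\ge m$.

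### C. Existing Analyses

For $\rho=1$, Theis et al. [3] prove optimality under perfect realism for smooth sources with independent components. They also prove a 3 dB gain over posterior sampling for smooth densities as $\sigma\to0$. In that case the flow preserves the diffusion marginals.

For $\rho\ne1$, the closest result is the Gaussian analysis in [1]. The case $\rho=0$ is also the high-density ODE of Karczewski, Heinonen and Garg [6], which finds the posterior mode for Gaussian data. Zilberstein, Mardani and Segarra [7] traverse the DP plane with flow maps and prove optimality for isotropic Gaussian sources. Beyler and Bach [8] study a single scaled score step for non-Gaussian data, and Chidambaram et al. [9] study guided flows for simple mixtures. To our knowledge, no earlier result compares the distortion of (2) with the MMSE for general sources when $\rho\neq1$.

## III. Score-Scaled Probability Flow ODE on General Sources

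We first describe the trajectories and then derive the DP guarantees.

### A. Posterior Mean and Variance Along the Flow

Let $V_t$ be the trace of the covariance of $\pi_t$. Put

$$v_t=\mathbb EV_t,\qquad w_t=x_t-\mu_t,\qquad r=t^{\gamma/2},\qquad b=t^{\rho/2}.$$

Then $v_1=m$ and $rb=t$. When $r$ is used as the time variable, we write $x(r),\mu(r)$, and so on. Primes on $b$ and on the average $M$ below denote derivatives in $r$.

**Lemma 1.** *Let $\rho\in[0,1)$. Equation (2) has a unique global solution. The limit $\hat X^\rho$ exists almost surely and in $L^2$, and it lies almost surely in the support of $p$. Moreover,*

$$\|\hat X^\rho-x_T\|^2\le \frac{2d(\ln T+2)}{T}\qquad(T\ge1),\tag{3}$$

$$\|\mu_t-\mu_1\|\le10\,d^{3/2}(t-1)\qquad(1\le t\le1+2/d).\tag{4}$$

*Proof.* See Appendix A. ∎

In particular, $\rho=0$ does not in general return the posterior mean, which need not lie in the support. The next lemma is the central estimate.

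**Lemma 2.** *Let $\rho\in[0,1)$, and define the running average*

$$M(r)=\frac1{r-b(r)}\int_1^r\big(1-b'(u)\big)\mu(u)\,du .$$

*Then $v_t\le m$ for every $t\ge1$, and*

$$\int_1^\infty\|\mu(r)-M(r)\|^2\frac{dr}{r-1}\le m,\qquad \int_1^\infty (r-1)\|M'(r)\|^2\,dr\le4m.\tag{5}$$

*Proof.* See Appendix B. ∎

The proof couples the current state optimally to each earlier state and averages the results. With suitable weights, all terms of order $d$ cancel in an entropy inequality. The idea of interpolating in this way was suggested by the connection between hypercontractivity and the Prékopa–Leindler inequality in [14].

### B. Distortion-Perception Performance Through the Gaussian Channel

Define

$$G=\frac{d\sigma^2}{m}\ge1,\qquad L=\ln\big(3\max\{d,G\}\big).$$

The quantity $G$ is the factor by which optimal denoising reduces the error of $Y$.

**Theorem 3.** *For every source, every $\sigma>0$ and every $\rho\in[0,1)$,*

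$$D_\rho\le100\,mL.\tag{6}$$

*Furthermore, there is a constant $C_\rho$, depending only on $\rho$, such that*

$$\sqrt{D_\rho/m}\le\sqrt{\tfrac{2-\rho}{4}\ln G}+C_\rho L^{1/4}.\tag{7}$$

*Proof.* See Appendix C. ∎

Let $\mathcal S_d$ be the set of pairs $(p,\sigma)$ in dimension $d$ with $m\ge\sigma^2$. This condition asks only that the Bayes error, summed over all $d$ coordinates, be at least the noise variance of one coordinate.

**Theorem 4.** *Fix $\rho\in[0,1)$. As $d\to\infty$, each of*

$$\sup_{\mathcal S_d}\frac{D_\rho}{D(P_\rho)},\qquad \sup_{\mathcal S_d}\frac{D_\rho}{m},\qquad \sup_{\mathcal S_d}\frac{P_\rho}{m}$$

*equals*

$$\Big(\frac{2-\rho}{4}+o(1)\Big)\ln d .$$

*Proof.* On $\mathcal S_d$ we have $G\le d$. The upper bounds follow from (7), $P_\rho\le D_\rho$ and $D(P_\rho)\ge m$. Appendix D constructs matching sources. ∎

*Remark 1.* The matching sources are mild versions of Neal's funnel [15]. One coordinate is standard Gaussian, and the variance of the others decreases slowly with it. Score scaling removes noise too quickly, so the denoiser infers a smaller variance and keeps moving the first coordinate.

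For these sources $\|X\|^2\le\frac32m$ in high dimension. Every decoder with perfect realism, including the unscaled PF-ODE, therefore has distortion at most $6m$. Lowering $\rho$ from $1$ makes both distortion and perception worse.

The direction of the scaling is essential for Theorem 3.

**Proposition 5.** *For every $\rho\in(1,2)$ there is $c_\rho>0$ such that, for all large $d$, some pair in $\mathcal S_d$ has $D_\rho\ge c_\rho\,d\,m$.*

*Proof.* See Appendix E. ∎

## IV. Comparison With the RDP Function for General Sources

With shared randomness, RCC transmits $Y$ through an index of entropy at most $I+\log_2(I+1)+4$ bits, where $I=I(X;Y)$ is measured in bits [10]. The asymptotic rate is $I(X;Y)$. Theorem 3 thus gives an approximate version, for general sources, of the Gaussian RDP theorem in [1].

**Corollary 6.** *For every source, $\sigma>0$, $\rho\in[0,1)$ and $\theta\in(0,1)$,*

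$$R(D_\rho,P_\rho)\le I(X;Y)\le\frac1{1-\theta}\,R\Big(\frac{\theta D_\rho}{100L},\,P_\rho\Big).$$

*Proof.* The first inequality is data processing. For the second, let $Z$ have distortion at most $\theta D_\rho/(100L)$, which is at most $\theta m$ by (6). Take $N$ independent of $(X,Z)$. The Gaussian capacity bound gives

$$I(X;Y)\le I(X;Z)+I(X;Y|Z)\le I(X;Z)+\frac{\theta m}{2\sigma^2}.$$

By [16], $I(X;Y)$ is half the integral of the MMSE over signal-to-noise ratios in $[0,\sigma^{-2}]$. The MMSE is nonincreasing, so $m/(2\sigma^2)\le I(X;Y)$. Hence $(1-\theta)I(X;Y)\le I(X;Z)$. ∎

## V. Discussions

**On the Gaussian Assumption:** Two Gaussian conclusions fail for general sources: exact DP optimality, and the decrease of distortion as $\rho$ decreases. Optimality up to a logarithmic factor remains. Our results do not assert that perception varies monotonically with $\rho$.

**On Exact Scores:** We analyze the continuous-time flow with the exact score. Discretization and learned scores need separate treatment, because training does not directly control the score where the scaled flow evaluates it. Negative values of $\rho$ and time-dependent scalings are also not covered.

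**On Latent Diffusion:** The theorems apply to any square-integrable latent distribution. If the map from latents to images is $\lambda$-Lipschitz, the mean squared distance between the images decoded from $\hat X^\rho$ and from $X$ is at most $100\lambda^2mL$.

## VI. Conclusions

Amplifying the score by a factor in $(1,2]$ keeps the PF-ODE decoder within a logarithmic factor of the Bayes error for every square-integrable source. The logarithm is necessary, and its exact coefficient is one quarter of the amplification factor. Attenuating the score admits no comparable guarantee.

## Appendix A: Proof of Lemma 1

The equality case of (1) and the choice $\kappa=p$ give

$$\int|x-a|^2\pi_{t,x}(da)\le\frac{2\psi_t(x)}t\le\int|x-a|^2p(da).$$

The vector field in (2) is therefore smooth with linear growth, and it generates a global flow of diffeomorphisms. On bounded time intervals, $|x_t|$, $|\mu_t|$ and $V_t^{1/2}$ are $O(1+|Y|)$. This justifies the differentiations under expectations used below.

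We have $\nabla\psi_t(x_t)=tw_t$ and $(\partial_t\psi_t)(x_t)=\frac12(|w_t|^2+V_t)$. Consequently,

$$\frac d{dt}\psi_t(x_t)=\tfrac12\big(V_t-(1-\rho)|w_t|^2\big).\tag{8}$$

The Jacobian of the posterior mean is $t$ times the posterior covariance. The divergence of the vector field is thus $\frac\gamma2(V_t-d/t)$, and Liouville's formula yields

$$h(rx_t)=h(Y)+\frac\gamma2\int_1^tv_u\,du,\qquad h(Y)=\mathbb E\psi_1(Y)+\frac d2\ln2\pi.\tag{9}$$

Let $q_t$ be the density of $x_t$. Liouville's formula and (8) also give (compare the density tracking formula in [6])

$$\ln\frac{q_t(x_t)}{p_t(x_t)}=\frac{1-\rho}2\Big[d\ln t-\int_1^t(V_u+|w_u|^2)\,du\Big].\tag{10}$$

The expectation of the left side is nonnegative. Hence

$$\int_1^t(v_u+\|w_u\|^2)\,du\le d\ln t.\tag{11}$$

Integration by parts gives $\int_T^\infty\|w_t\|^2t^{-1/2}dt\le d(\ln T+2)T^{-1/2}$. By Cauchy–Schwarz,

$$\Big(\int_T^\infty\|w_t\|\frac{dt}t\Big)^2\le\frac{2d(\ln T+2)}T.$$

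Since $\gamma\le2$, this proves convergence and (3). The mean squared distance from $x_t$ to the support of $p$ is at most $v_t+\|w_t\|^2$. By (11), this tends to zero along a sequence, which proves the support claim.

For (4), note that $d\mu_t/dt$ is the covariance, for $a\sim\pi_t$, of $a$ with

$$-\tfrac12|x_t-a|^2+\tfrac\gamma2(x_t-a)\cdot w_t.$$

Hölder's inequality gives $|d\mu_t/dt|^2\le\frac94\int|x_t-a|^6\pi_t(da)$. For $t\le1+2/d$, (10) gives $q_t\le e\,p_t$. Therefore

$$\|d\mu_t/dt\|^2\le\tfrac94e\,\mathbb E|N|^6\le\tfrac94e\cdot15d^3\le100d^3.\qquad∎$$

## Appendix B: Proof of Lemma 2

We use two standard facts. Let $Z$ have a density, a finite second moment and finite entropy.

- **Optimal maps** [13, Theorems 5.20 and 9.4, Corollary 5.23]. For each law $q$ with a finite second moment, the $W_2$-optimal coupling of $Z$ with $q$ is unique. It has the form $(Z,T(Z))$, where $T$ is the gradient of a convex function. The coupling is continuous under $W_2$-convergence of its marginals. For fixed $Z$, the vector $T(Z)$ is continuous in $L^2$ as a function of $q$.
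- **Concavity of entropy** [11], [12, Proposition 9.3.9]. If $T_1,\dots,T_n$ are such maps, the entropies $h(T_i(Z))$ are finite, and $(\lambda_i)$ is a probability vector, then $h(\sum_i\lambda_iT_i(Z))\ge\sum_i\lambda_ih(T_i(Z))$. The case of $n$ maps follows from that of two by induction.

We use $r$ as time. With $k=\rho/\gamma\in[0,1)$, we have $b=r^k$ and

$$\frac{dx}{dr}=-\frac wr,\qquad \frac{d(rx)}{dr}=\mu,\qquad \frac\gamma2dt=b\,dr,\qquad(1-\rho)\,dt=(b-rb')\,dr.\tag{12}$$

Define the positive measure $\nu=(1-k)\delta_1-b''(s)\,ds$ on $[1,\infty)$. Integrals against $\nu$ are over $[1,r)$ unless indicated. For $r>1$,

$$\int\nu(ds)=1-b',\qquad\int(r-s)\,\nu(ds)=r-b,\qquad\int s\,\nu(ds)=b-rb'.\tag{13}$$

### A. Coupling With Earlier States

For $1\le s<r$, let $\tilde x_s$ be the image of $x(r)$ under the optimal map to the law of $x(s)$. Define

$$\eta=rw(r),\qquad\eta_s=\frac{\tilde x_s-x(r)}{1/s-1/r},\qquad e_s(r)=\frac{\|\eta_s-\eta\|}r,\qquad\mathcal E_s(r)=\int_s^re_s(u)^2du.$$

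The function $W_s(r)=W_2^2(p_{x(s)},p_{x(r)})$ is locally Lipschitz and is $O((r-s)^2)$ near $s$. For fixed $r$, the differentiable function $u\mapsto\|\tilde x_s-x(u)\|^2$ lies above $W_s(u)$ and touches it at $u=r$. Their derivatives agree wherever $W_s$ is differentiable. Thus, for almost every $r$,

$$\frac d{dr}\,\frac{W_s(r)}{1/s-1/r}=\frac{2\langle\eta_s,\eta\rangle-\|\eta_s\|^2}{r^2}=\|w(r)\|^2-e_s(r)^2.$$

Integrating gives

$$\Big(\frac1s-\frac1r\Big)\|\eta_s\|^2=\frac{W_s(r)}{1/s-1/r}=\int_s^r\|w(u)\|^2du-\mathcal E_s(r).\tag{14}$$

Let $\bar\mu_s(r)=\frac1{r-s}\int_s^r\mu(u)\,du$. By (12),

$$\frac{x(s)-x(r)}{1/s-1/r}=r\big(x(r)-\bar\mu_s(r)\big).$$

The same differentiation, with $x(s)$ in place of $\tilde x_s$, therefore gives

$$\frac{\|x(s)-x(r)\|^2}{1/s-1/r}=\int_s^r\big(\|w(u)\|^2-\|\mu(u)-\bar\mu_s(u)\|^2\big)du.$$

Since $W_s(r)\le\|x(s)-x(r)\|^2$, comparison with (14) yields

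$$\int_s^r\|\mu(u)-\bar\mu_s(u)\|^2du\le\mathcal E_s(r).\tag{15}$$

### B. An Entropy Inequality

Fix $r>1$ and set

$$y=\int s\,\tilde x_s\,\nu(ds)+b'(r)\,r\,x(r),\qquad J_t=\mathbb E\,\mathrm{KL}(\pi_t\|p).$$

By (13), $y$ is an average of gradients of convex functions evaluated at $x(r)$. The weight on times after $u$ is $b'(u)$. By (9) and (12), the average of the corresponding entropies is $h(Y)+\frac12\int_1^rv\,d(b^2)$.

On the other hand, the entropy of any square-integrable function $\tilde y$ of $Y$ is at most its cross-entropy with the law of $bX+N$. Applying (1) with $\kappa=\pi_t$ to that density gives

$$h(\tilde y)\le\frac d2\ln2\pi+J_t+\frac12\big(b^2v+\|\tilde y-b\mu\|^2\big).$$

Apply this bound and the concavity of entropy to finite Riemann sums for $y$. These sums converge to $y$ in $L^2$, so

$$2\mathbb E\psi_1(Y)+\int_1^rv\,d(b^2)\le2J_t+b^2v+\|y-b\mu\|^2.\tag{16}$$

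Next, (13) shows that

$$y-b\mu=\frac br\,\eta+\int\Big(1-\frac sr\Big)\eta_s\,\nu(ds),$$

and that these weights sum to one. The squared norm of an average is the average squared norm minus half the average squared pairwise distance. Keeping only the pairs that contain $\eta$ gives

$$\|y-b\mu\|^2\le t\|w\|^2+\int\Big(1-\frac sr\Big)\|\eta_s\|^2\nu(ds)-\int b(r-s)\,e_s(r)^2\,\nu(ds).$$

Here and below, $b(r-s)$ is the product of $b=r^k$ and $r-s$. Substituting (14), and using (12) and (13), we obtain

$$\|y-b\mu\|^2\le t\|w_t\|^2+(1-\rho)\int_1^t\|w_u\|^2du-S(r),\tag{17}$$

where

$$S(r)=\int\big[s\,\mathcal E_s(r)+b(r-s)\,e_s(r)^2\big]\nu(ds).$$

Finally, (8) and the equality case of (1) give

$$2J_t=2\mathbb E\psi_1(Y)+\int_1^t\big(v_u-(1-\rho)\|w_u\|^2\big)du-t\|w_t\|^2-tv_t.$$

Insert this identity and (17) into (16). Every term containing $w$ cancels. With the increasing function $\Theta=t-b^2=b\cdot(r-b)$, what remains is

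$$\Theta(r)\,v(r)+S(r)\le\int_1^rv\,d\Theta.\tag{18}$$

### C. Integrating the Inequality

Put $\bar v=\Theta^{-1}\int_1^rv\,d\Theta$, so that $\bar v(1+)=m$. By (18), $v\le\bar v$ and $d\bar v\le-S\,d\Theta/\Theta^2$. Hence $v\le m$ and

$$\int_1^\infty S\,\frac{d\Theta}{\Theta^2}\le m.$$

By Fubini's theorem, the coefficient of $e_s(r)^2\,dr\,\nu(ds)$ in this integral is

$$\frac s\Theta+\frac{b(r-s)}{\Theta^2}\frac{d\Theta}{dr}\ \ge\ \frac s{r(r-b)}+\frac{r-s}{r(r-b)}=\frac1{r-b}.$$

We used $b\le r$ and the fact that $\Theta/r=r^k(1-r^{k-1})$ is increasing.

The weight $1/(r-b)$ is decreasing, so it is a mixture of indicators of intervals starting at $s$. We may therefore use (15) to replace $e_s^2$ by $\|\mu-\bar\mu_s\|^2$:

$$\int_1^\infty\frac1{r-b}\int\|\mu(r)-\bar\mu_s(r)\|^2\nu(ds)\,dr\le m.$$

By (13), $M(r)=\frac1{r-b}\int(r-s)\bar\mu_s(r)\,\nu(ds)$. Jensen's inequality gives

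$$\|\mu-M\|^2\le\frac{r-1}{r-b}\int\|\mu-\bar\mu_s\|^2\nu(ds),$$

which proves the first bound in (5).

For the second, $M'=\frac{1-b'}{r-b}(\mu-M)$. The function $1-b'$ is nonnegative and concave, so $r-b=\int_1^r(1-b')\ge\frac12(r-1)(1-b'(r))$. Thus $(r-1)\|M'\|\le2\|\mu-M\|$. ∎

## Appendix C: Proof of Theorem 3

### A. The Uniform Bound

Let $\Lambda=\max\{d,G\}$ and $\delta=\Lambda^{-3/2}/30$. Note that $d/\Lambda=\min\{1,m\}$. If $r\le1+\delta$, then $t-1\le r^2-1\le3\delta$, and (4) gives

$$\|\mu(r)-\mu_1\|\le\sqrt m.\tag{19}$$

Thus $\|M(r)-X\|\le2\sqrt m$ on this interval. By (5) and Cauchy–Schwarz, for all $r>1$,

$$\|M(r)-X\|\le2\sqrt m\,\big(1+\sqrt{\ln(r/\delta)}\big).\tag{20}$$

Define $\xi=x-X-N/r$. By (12), $\xi(r)=\frac1r\int_1^r(\mu(u)-X)\,du$. The first bound in (5) then gives

$$\|\xi(r)\|\le\sqrt m+\frac1r\int_1^r\|M(u)-X\|\,du.\tag{21}$$

Since $r^2\ge t$, (3) implies that for every $T\ge1$,

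$$\sqrt{D_\rho}\le\sqrt{2d(\ln T+2)/T}+\sqrt{d/T}+\|\xi_T\|.\tag{22}$$

Take $T=3\Lambda L$. As $L\ge\ln3$, we have $\ln T\le2L$ and $\ln(T/\delta)\le5.1L$. Using $r\le t$ in (20)–(22),

$$\sqrt{D_\rho/m}\le\sqrt{8/3}+\sqrt{1/3}+3+2\sqrt{5.1L}\le10\sqrt L.$$

This proves (6). In the rest of this appendix, $C$ denotes constants that depend only on $\rho$.

### B. Information Inequalities for Reconstructions

For a square-integrable $Z$ jointly distributed with $Y$, put

$$J(Z)=\mathbb E\,\mathrm{KL}(p_{Z|Y}\|p),\qquad K(Z)=\mathrm{KL}(p_{Z,Y}\|p_{X,Y}).$$

The formula for $\pi_1$ shows that

$$K(Z)=J(Z)+\tfrac12\|Y-Z\|^2-\mathbb E\psi_1(Y).\tag{23}$$

In particular, $K(X)=0$ and $J(X)=J_1=\mathbb E\psi_1(Y)-d/2$.

**Lemma 7.** *Let $Z,Z'$ be conditionally independent given $Y$, with finite second moments and finite $J$. Then*

$$\|\mathbb E[Y|Z,Z']-Z\|^2\le2I(Y;Z'|Z)+2K(Z),\tag{24}$$

$$I(Y;Z'|Z)\le J(Z')-J(Z)+\tfrac12\big(\|Z-Z'\|+\sqrt{2K(Z)}\big)^2.\tag{25}$$

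*If $Z_0,\dots,Z_n$ are conditionally independent given $Y$ and satisfy the same finiteness conditions, then*

$$\|Z_n-Z_0\|^2\le8\sum_{i=1}^n\|Z_i-Z_{i-1}\|^2+16\sum_{i=0}^nK(Z_i).\tag{26}$$

*Proof.* By the chain rule,

$$\mathbb E\,\mathrm{KL}\big(p_{Y|Z,Z'}\,\|\,\mathcal N(Z,\mathbf I)\big)\le I(Y;Z'|Z)+K(Z).$$

Relative entropy to $\mathcal N(z,\mathbf I)$ is at least half the squared distance between the means. This proves (24). Omitting $Z'$ gives $\|\mathbb E[Y|Z]-Z\|^2\le2K(Z)$.

Conditional independence gives $I(Y;Z'|Z)=J(Z')-\mathbb E\,\mathrm{KL}(p_{Z'|Z}\|p)$. Applying (1) with $\kappa=p_{Z'|Z}$,

$$\mathbb E\psi_1(Y)\le\mathbb E\,\mathrm{KL}(p_{Z'|Z}\|p)+\tfrac12\|Y-Z\|^2+\tfrac12\|Z-Z'\|^2+\langle\mathbb E[Y|Z]-Z,\,Z-Z'\rangle.$$

Cauchy–Schwarz and (23) now give (25).

For (26), the chain rule and conditional independence give

$$I(Y;Z_n|Z_0)\le\sum_{i=1}^nI(Y;Z_i|Z_{i-1}).$$

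By (25), the right side is at most

$$J(Z_n)-J(Z_0)+\sum_{i=1}^n\big(\|Z_i-Z_{i-1}\|^2+2K(Z_{i-1})\big).$$

Add the same bound for the reversed sequence, so that the $J$ terms cancel. Comparing both $Z_0$ and $Z_n$ with $\mathbb E[Y|Z_0,Z_n]$ through (24) gives

$$\|Z_n-Z_0\|^2\le4\big[I(Y;Z_n|Z_0)+I(Y;Z_0|Z_n)+K(Z_0)+K(Z_n)\big].$$

Together these bounds prove (26). ∎

### C. A Differential Inequality

Given $Y$, draw $X'_t$ from $\pi_t$ independently of $X$. Define

$$\Delta=\mu_t-X,\qquad Q=\|X'_t-X\|^2=v+\|\Delta\|^2,\qquad A=\langle N,\Delta\rangle,\qquad g=\|\Delta-\xi\|^2.$$

We have $A=\langle\mathbb E[N|X,X'_t],\,X'_t-X\rangle$. Inequalities (24) and (25) with $Z=X$ therefore imply

$$A^2/Q\le2(J_t-J_1)+Q.\tag{27}$$

Lemma 2 and (20) give $Q\le2\|\mu-M\|^2+Cm(L+\ln t)$. Also $dt/(t-1)\le2\,dr/(r-1)$, because $dt/dr$ is concave and nonnegative. Hence, by (5), for every $\tau\ge1$,

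$$\int_1^\tau Q\,dt\le Cm(L+\ln\tau)(\tau-1),\qquad\int_\tau^\infty t^{\rho-2}Q\,dt\le Cm(L+\ln\tau)\tau^{\rho-1}.\tag{28}$$

Consider

$$\Psi_t=2\mathbb E\psi_t(x_t)-2J_1-t^{\rho-1}d-2b\langle N,\xi\rangle,\qquad\Psi_1=0.$$

From $w=N/r+\xi-\Delta$ and (2),

$$\|w\|^2=\frac d{r^2}+\frac2r\big(\langle N,\xi\rangle-A\big)+g,\qquad\frac{d\xi}{dt}=\frac\gamma{2t}(\Delta-\xi).\tag{29}$$

Using the equality case of (1) for the first identity and (8) for the second, we find

$$\Psi=2(J_t-J_1)+t(v+g)-2bA,\qquad\frac{d\Psi}{dt}=v-(1-\rho)g-\frac{\rho A}r.\tag{30}$$

Let $F=\Psi/t$. Then $t^2\,dF/dt=-\gamma tg+\gamma bA-2(J_t-J_1)$. Apply (27) and the bound $\gamma bA\le A^2/(2Q)+2b^2Q$. Since $b^2=t^\rho\ge1$,

$$\frac{dF}{dt}\le-\frac{\gamma g}t-\frac{A^2}{2Qt^2}+3t^{\rho-2}Q.\tag{31}$$

Equations (27) and (30) also give $F\ge-2t^{\rho-1}Q$. Since $t^{\rho-2}Q$ is integrable, $\limsup_{t\to\infty}F_t\ge0$.

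### D. Late Times

Integrating (31) over $[1,\infty)$ and using (28) gives $\int_1^\infty A^2/(Qt^2)\,dt\le CmL$. Set $\tau=L^{4/(1-\rho)}$. By (30), $v\le m$, Cauchy–Schwarz and (28),

$$F_\tau\le m+\frac1\tau\Big(\int_1^\tau\frac{A^2}{Qt^2}dt\Big)^{1/2}\Big(\int_1^\tau t^\rho Q\,dt\Big)^{1/2}\le m+CmL\,\tau^{(\rho-1)/2}\le m+\frac{Cm}L.$$

Integrating (31) over $[\tau,\infty)$ now yields

$$\gamma\int_\tau^\infty g\,\frac{dt}t\le m(1+C/L).$$

By (29), Cauchy–Schwarz and $\ln G\le L$,

$$\|\xi_{\tau G}-\xi_\tau\|^2\le\frac{\gamma^2}4\ln G\int_\tau^\infty g\,\frac{dt}t\le\frac\gamma4\,m\ln G+Cm.\tag{32}$$

### E. Early Times

It remains to show that $\|\xi_\tau\|^2\le Cm\sqrt L$. Call $r$ *good* if $\|\mu(r)-M(r)\|^2\le m$. By (5), every interval of length $2$ in the variable $\ln(r-1)$ contains a good point.

Consider a good point with $r-1\le1/(3L)$. There $\varepsilon:=t-1\le1/L$ and $Q\le CmL$. We claim that $K:=K(X'_t)\le Cm$. By (23), $2K=2(J_t-J_1)+Q-2A$. Substituting (30) gives

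$$2K\le\Psi+\big(\|\Delta\|^2-g\big)+2(b-1)|A|\le\Psi+2\|\Delta\|\|\xi\|+\varepsilon|A|.$$

We bound the three terms:

- By (31) and (28), $\Psi\le6\int_1^tQ\le C\varepsilon mL$.
- We have $\|\Delta\|\le C\sqrt{mL}$ and $\|\xi\|\le\int_1^t\sqrt Q\le C\varepsilon\sqrt{mL}$.
- By (27), $A^2\le2Q(K+A)$, so $|A|\le2Q+\sqrt{2KQ}\le3Q+K/2$.

Since $\varepsilon<1$, it follows that $K\le C\varepsilon mL\le Cm$.

Choose good points $r_1<\dots<r_n$ with

$$r_1\le1+\delta,\qquad \frac{e^{-2}}{3L}\le r_n-1\le\frac1{3L}.$$

Because $\ln(1/\delta)\le CL$, we can arrange that $n\le C\sqrt L$ and that consecutive gaps in $\ln(r-1)$ are at most $C\sqrt L$. By (5) and Cauchy–Schwarz on each gap,

$$\sum_{i=2}^n\|M(r_i)-M(r_{i-1})\|^2\le Cm\sqrt L.$$

Let $Z_0=X$, and let $Z_i$ be a draw from the posterior at time $r_i$, all conditionally independent given $Y$. Lemma 2 and (19) give $\|Z_1-Z_0\|^2\le3m$. For $i\ge2$, goodness gives

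$$\|Z_i-Z_{i-1}\|^2\le8m+3\|M(r_i)-M(r_{i-1})\|^2.$$

Inequality (26) now yields $\|Z_n-X\|^2\le Cm\sqrt L$. Since $r_n$ is good, $\|M(r_n)-X\|^2\le Cm\sqrt L$.

For $r_n\le r\le\tau$, (5) gives

$$\|M(r)-M(r_n)\|^2\le4m\ln(3e^2L\tau)\le Cm\sqrt L.$$

On $[1,r_n]$, whose length is at most $1/(3L)$, we use (20). Then (21) gives $\|\xi_\tau\|\le C\sqrt m\,L^{1/4}$.

Finally, take $T=\tau G$ in (22). Its first two terms are at most $C\sqrt m$, since $d/G=m$ and $\tau\ge L$. Together with (32), this proves (7). ∎

## Appendix D: Proof of the Lower Bounds in Theorem 4

Fix $B\ge4$, and let $n=d-1\to\infty$. Define

$$\ell=\sqrt{\tfrac\gamma4B\ln n},\qquad f(u)=\min\big\{2B,\ \max\{1,\ B(1-u/\ell)\}\big\}.$$

The function $f$ has slope $-B/\ell$ on $\mathcal I=(-\ell,(1-1/B)\ell)$ and slope zero elsewhere. Take $X=(U,W)$ with

$$U\sim\mathcal N(0,1),\qquad W\,|\,U\sim\mathcal N\big(0,\tfrac{f(U)}n\mathbf I_n\big).$$

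Revealing $U$ can only reduce the Bayes error, so

$$B-o(1)=\mathbb E\frac{f(U)}{1+f(U)/n}\le m\le\|X\|^2=B+1+o(1).\tag{33}$$

In particular, $(p,1)\in\mathcal S_d$ for large $d$.

Write $x_t=(a_t,z_t)\in\mathbb R\times\mathbb R^n$ and $s=1/t$. We work on the event $|a_1|\le\sqrt\ell$, $|z_1|^2\le2n$, whose probability tends to one. All estimates below are uniform on this event, and $\mathbb E_t$ denotes integration against $\pi_t$.

### A. The Posterior of the First Coordinate

Under $\pi_t$, the density of $U$ is proportional to $\exp\big(-\frac{u^2}2-\frac t2(a_t-u)^2+\phi(u)\big)$, where

$$\phi(u)=-\frac n2\ln\Big(s+\frac{f(u)}n\Big)-\frac{|z_t|^2}{2(s+f(u)/n)}.$$

Differentiating,

$$\phi'(u)=\frac B{2\ell}\cdot\frac{1-\chi(u)}{s+f(u)/n}\,\mathbf 1_{\mathcal I}(u),\qquad\chi(u)=\frac{|z_t|^2}{ns+f(u)}.\tag{34}$$

Equation (2) gives

$$\frac{d\ln|z_t|}{d\ln t}=-\frac\gamma2\,\mathbb E_t\frac s{s+f(U)/n}\le-\frac\gamma2\cdot\frac s{s+2B/n}.$$

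Thus $|z_t|^2\le2n\omega^\gamma$, where $\omega=(s+2B/n)/(1+2B/n)\le1$. As $f\ge1$, it follows that $\chi\le4B\omega^{1-\rho}$. Since $\rho<1$, (34) implies the following for large $n$:

1. $|\phi'|\le2B^2t/\ell$ for all $t\ge1$.
2. $\phi'\ge0$ for all $t\ge\ln n$.
3. $\phi'=(1-o(1))Bt/(2\ell)$ on $\mathcal I$, uniformly for $\ln n\le t\le n/\ln n$.

Put $c_t=ta_t/(1+t)$. Integration by parts gives

$$(1+t)\,\mathbb E_t(U-c_t)=\mathbb E_t\phi',\qquad(1+t)\,\mathbb E_t(U-c_t)^2=1+\mathbb E_t[(U-c_t)\phi'].\tag{35}$$

By property 1 and the second identity, $\mathbb E_t(U-c_t)^2\le1$ once $\ell\ge4B^2$.

### B. Drift of the Trajectory

Let $\tilde a_t=(t/(1+t))^{\gamma/2}a_t$. By (2) and the first identity in (35),

$$\frac{d\tilde a_t}{d\ln t}=\frac\gamma2\Big(\frac t{1+t}\Big)^{\gamma/2}\frac{\mathbb E_t\phi'}{1+t}.$$

Property 1 shows that $\tilde a_t=o(\ell)$ at $t=\ln n$. Property 2 shows that $\tilde a_t$ never decreases afterwards.

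Suppose that $\ln n\le t\le n/\ln n$ and $\tilde a_t\le(1-2/B)\ell$. Then $c_t=(1+o(1))\tilde a_t$ lies in $\mathcal I$, at distance at least $\ell/(2B)$ from its endpoints. By Chebyshev's inequality, $\pi_t(U\in\mathcal I)=1-o(1)$. Property 3 therefore gives

$$\frac{d\tilde a_t}{d\ln t}\ge(1-o(1))\frac{\gamma B}{4\ell}=(1-o(1))\frac\ell{\ln n}.$$

This time interval has length $(1-o(1))\ln n$ in the variable $\ln t$. Hence $\tilde a_t$ reaches $(1-2/B)\ell$ and never falls below it again. The first coordinate of $\hat X^\rho$ is thus at least $(1-2/B)\ell$ with probability $1-o(1)$.

Since $\|U\|=1$, we obtain $\sqrt{P_\rho}\ge(1-2/B-o(1))\ell$. By (33),

$$\liminf_{d\to\infty}\frac{P_\rho}{m\ln d}\ge\frac\gamma4\Big(1-\frac2B\Big)^2\frac B{B+1}.$$

For large $d$ we have $P_\rho\ge m$, so $D(P_\rho)=m$. Also $D_\rho\ge P_\rho$. Letting $B\to\infty$ proves all three lower bounds. ∎

## Appendix E: Proof of Proposition 5

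Here $0<\gamma<1$. For $d\ge4$, take

$$p=\Big(1-\frac2d\Big)\delta_0+\frac2d\,\mathcal N(0,\mathbf I).$$

Revealing the mixture component gives $m\ge1$, while $m\le\|X\|^2=2$.

Let $s=1/t$, and let $\omega_t$ be the posterior weight of the atom. The trajectory moves along a ray, and

$$-\frac{d\ln|x_t|}{d\ln t}=\frac\gamma2\Big(\omega_t+(1-\omega_t)\frac s{1+s}\Big)\in\Big[0,\ \frac\gamma2\min\{1,\omega_t+s\}\Big].\tag{36}$$

In particular, $\hat X^\rho$ exists.

The event $\{X=0,\ |Y|^2\ge d/2\}$ has probability tending to one. On this event, (36) gives $|x_t|^2\ge s^\gamma d/2$. Therefore

$$\frac{\omega_t}{1-\omega_t}\le\frac d2\Big(1+\frac1s\Big)^{d/2}\exp\Big(-\frac{|x_t|^2}{2s(1+s)}\Big)\le\frac d2\Big[\Big(1+\frac1s\Big)e^{-s^{\gamma-1}/4}\Big]^{d/2}.$$

Since $\gamma<1$, there is $s_0\in(0,1/2]$, depending only on $\rho$, such that the bracket is at most $s$ for $s\le s_0$. For these $s$, we have $\omega_t\le\frac d2s^{d/2}\le s$.

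By (36), $\ln|x_t|$ decreases by at most $s_0\le1/2$ after time $1/s_0$. Thus $|\hat X^\rho-X|^2\ge s_0^\gamma d/(2e)$ on the event. Since $m\le2$, the proposition follows. ∎
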